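\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main}{Main Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Eo}{E^{\circ}}
\newcommand{\Po}{P^{\circ}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}
\newcommand{\bH}{\bar H}
\newcommand{\tV}{\tilde V}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Efficient estimation in a censored single-index regression model under Stute's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a right-censored response whose conditional density depends on the covariates through a single index. The censoring satisfies Stute's condition, which does not imply conditional independence, so the usual efficiency theory for censored data does not apply. We find the efficiency bound for the index in two tail regimes. If the censoring time has the lighter tail, the censoring indicators are informative but the censored times are not. If the response has the lighter tail, the censored times can add information, and we give a formula for the gain. One estimator attains the bound in both regimes, without truncation. A simpler version needs no tail condition, and is efficient whenever the censoring time is independent of the covariates and the response. Its asymptotic variance is at most that of the estimator of Bouaziz and Lopez (2010), for every choice of their truncation bound. In an exponential Cox model with censoring probabilities of at least one half, it is smaller by a factor of at least three.
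\end{abstract}

\section{Introduction}

The single-index conditional density model contains the Cox, accelerated failure time and linear transformation models. For complete data, efficient estimators of the index were given by Delecroix \emph{et al.} (2003) and Ma and Zhu (2013). Bouaziz and Lopez (2010) treated a censored response under the condition of Stute (1993): the response is independent of the censoring time, and the probability of being censored, given the response, does not depend on the covariates. They maximize a pseudo-likelihood with Kaplan--Meier weights, truncated at a bound $\tau$. Their main theorem gives asymptotic normality with a covariance matrix $\Sigma_\tau$, and they select $\tau$ to make this matrix small. Strzalkowska-Kominiak and Cao (2013) proposed another likelihood method. Lopez \emph{et al.} (2013) studied single-index mean regression under a conditional version of Stute's condition.

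Efficiency results are available under a different assumption, namely that response and censoring time are independent given the covariates. The conditional hazard can then be estimated from risk sets. Sun \emph{et al.} (2019) use this to build estimating equations for the index, and Zhao \emph{et al.} (2022) obtain and attain the efficiency bound. Stute's condition allows response and censoring time to be dependent given the covariates. The observable hazard then need not be a function of the index, and neither these results nor the general theory of Robins and Rotnitzky (1992) apply. To our knowledge, neither the efficiency bound nor an efficient estimator was known in the model of Bouaziz and Lopez.

We provide both. The starting point is to replace every censored time by one common symbol. Under Stute's condition the resulting variable follows a single-index model with the original index. A related remark, for independent censoring, is due to Li \emph{et al.} (1999). Let $I$ be the information in these reduced data. We construct an estimator with covariance $I^{-1}$, and we show that
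\[
I\ \geq\ \Sigma_\tau^{-1}+I_\delta\qquad\text{for every }\tau,
\]
where $I_\delta$ is the information in the censoring indicator alone. The main question is whether the discarded times contain anything more, and the answer depends on the tails. Under heavy censoring, which includes limited follow-up, the bound is $I^{-1}$. Under light censoring, the Kaplan--Meier weighted distribution of the covariates has to agree with their empirical distribution. This restriction does not involve the index, yet it can lower the bound. We prove that no further restriction exists, and we attain the lowered bound.

Section 2 describes the model and the estimators. Section 3 states the asymptotic results, of which Theorem \ref{th:eff} is the principal one. Section 4 compares the variances and works out an example. Section 5 proves the Main Lemma, which is an expansion of our moment statistics. The Appendix treats Kaplan--Meier integrals and the tangent space under Stute's condition.

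\section{Censored regression model and estimation procedure}

\subsection{Notation and general setting}

We observe $n$ independent copies $O_i$ of $O=(X,Z,\delta)$, where $Z=Y\wedge C$ and $\delta=\1\{Y\leq C\}$. The covariate $X=(X^{(1)},V)$, with $V\in\R^{d-1}$ and $d\geq2$, is bounded and is scaled to lie in $[-1,1]^d$. The first coefficient of the index is set to one, and we write $U_\beta=X^{(1)}+\beta'V$. The model is
\begin{equation}\label{model}
Y\text{ has density }f(\cdot|U)\text{ given }X,\qquad U=U_{\beta_0},
\end{equation}
where $f$ is unknown and $\beta_0$ is an interior point of a compact set $\mathcal B\subset\R^{d-1}$.

Let $P$, $Q$, $F$ and $G$ be the laws of $(X,Y,C)$, $O$, $Y$ and $C$. Put $\bF(z)=P(Y>z)$, $\bF(z|u)=P(Y>z|U=u)$, $\bG(z)=P(C\geq z)$, $\bH(z)=P(Z\geq z)$ and $\tV=V-E[V|U]$. Symmetric matrices are compared in the positive semidefinite order. The sign $\lesssim$ means inequality up to a constant factor.

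\begin{assum}[Stute's condition]\label{a:stute}
$Y$ and $C$ are independent, and $P(Y\leq C|X,Y)=\bG(Y)$.
\end{assum}

Let $\Po$ be the law under which $(X,Y)$ and $C$ keep their distributions but are independent. Assumption \ref{a:stute} says exactly that
\begin{equation}\label{margins}
(X,Y,\delta)\text{ and }(Y,C)\text{ each have the same law under $P$ and under $\Po$.}
\end{equation}
The two tail regimes are the following.
\begin{itemize}
\item[(T1)] \emph{Heavy censoring:} $E[1/\bF(C)]<\infty$.
\item[(T2)] \emph{Light censoring:} $G$ is continuous and $E[\bG(Y)^{-1-\eta}]<\infty$ for some $\eta\in(0,1]$.
\end{itemize}
For instance, (T1) holds if follow-up ends at a time which $Y$ exceeds with positive probability.

\subsection{Two families of moment statistics}

Define $W=Z$ if $\delta=1$, and $W=\infty$ if $\delta=0$. Given $X$, the variable $W$ has density $f(y|U)\bG(y)$ on $\R$ and mass $1-\pi(U)$ at $\infty$, where $\pi(u)=\int f(y|u)\bG(y)dy$. Hence $W$ and $X$ are independent given $U$.

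The first family of statistics expresses this independence. Let $a_1,a_2,\dots$ list the functions $\cos(j'x)$ and $\sin(j'x)$, $j\in\mathbb Z^d$, in order of nondecreasing $|j|$. Let $b_1,b_2,\dots$ list the functions $w\mapsto\1\{w\leq y\}$, $y\in\mathbb Q$. Take an even, compactly supported probability density $K$ of class $C^2$, and set
\[
N=\lceil\log n\rceil,\qquad L=\big\lceil e^{\sqrt{\log n}}\,\big\rceil,\qquad h=L/\sqrt n,\qquad K_h=h^{-1}K(\cdot/h).
\]
With the weight $J$ of Assumption \ref{a:design} below, define
\[
H_\beta^{a,b}(O_1,O_2)=\tfrac12J(X_1)J(X_2)K_h(U_{\beta,1}-U_{\beta,2})\{a(X_1)-a(X_2)\}\{b(W_1)-b(W_2)\}.
\]
Let $\Psi_n(\beta)$ be the vector of the $N^2$ $U$-statistics with these kernels, for $a\in\{a_1,\dots,a_N\}$ and $b\in\{b_1,\dots,b_N\}$. Density-weighted statistics of this kind go back to Powell \emph{et al.} (1989); see also Delgado and Gonz\'alez Manteiga (2001) and Li and Patilea (2017).

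The second family uses the censored times. Let $\bF_n$ and $\bG_n$ be the Kaplan--Meier estimators of $\bF$ and $\bG$, taken right-continuous and left-continuous respectively. Put
\[
T_n(a)=\frac1n\sum_{i=1}^n\Big(\frac{\delta_i}{\bG_n(Z_i)}-1\Big)a(X_i).
\]
Let $\Psi_n^*(\beta)$ be $\Psi_n(\beta)$ with the coordinates $T_n(a_1),\dots,T_n(a_N)$ appended.

\subsection{Estimation procedure}

The preliminary estimator is a measurable choice of $\tilde\beta\in\argmin_{\beta\in\mathcal B}|\Psi_n(\beta)|$. Take $L$ disjoint blocks of $m=\lfloor n/L\rfloor$ observations. Let $\Psi^{(r)}$ be the vector $\Psi_n$ computed from block $r$, with the same $h$ and $N$. Set
\[
\hat D=\nabla\Psi_n(\tilde\beta),\qquad
\hat\Omega=\frac mL\sum_{r=1}^L\Psi^{(r)}(\tilde\beta)\Psi^{(r)}(\tilde\beta)'+\frac1N\mathrm{Id},\qquad
\hat I=\hat D'\hat\Omega^{-1}\hat D.
\]
Our first estimator is
\begin{equation}\label{onestep}
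\hat\beta=\tilde\beta-\hat I^{-1}\hat D'\hat\Omega^{-1}\Psi_n(\tilde\beta),
\end{equation}
with $\hat\beta=\tilde\beta$ if $\hat I$ is singular. Define $\hat I_*$ and $\hat\beta_*$ in the same way from $\Psi_n^*$, keeping the same $\tilde\beta$. The idea of reaching efficiency through a growing set of moments is taken from Chamberlain (1987) and Newey (1988). Regularizing the weight matrix is an idea of Carrasco and Florens (2000).

\subsection{Adaptive choice between the two estimators}

The statistics $T_n(a)$ are only useful if little mass of $Y$ lies beyond the largest observation $Z_{(n)}$. We therefore put
\[
\hat\beta_{\rm ad}=\begin{cases}\hat\beta_*&\text{if }\bF_n(Z_{(n)}-)\leq n^{-1/2},\\ \hat\beta&\text{otherwise.}\end{cases}
\]

\section{Asymptotic results}

\subsection{Consistency}

\textbf{Assumptions on the regression model.}

\begin{assum}\label{a:link}
The map $u\mapsto f(\cdot|u)^{1/2}$ is continuously differentiable from $\R$ to $L^2(dy)$. We write its derivative as $\frac12s(u,\cdot)f(\cdot|u)^{1/2}$.
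\end{assum}

No smoothness in $y$ is required. The score of $W$ with respect to $u$ is $\ell(U,W)=E[s(U,Y)|X,W]$. Thus $\ell(u,y)=s(u,y)$ for $y\in\R$, and $\ell(u,\infty)=-\dot\pi(u)/\{1-\pi(u)\}$. Define
\[
S=\tV\,\ell(U,W),\qquad I=E[SS'].
\]

\begin{assum}\label{a:ident}
The matrix $I$ is nonsingular, and $\beta_0$ is the only $\beta\in\mathcal B$ for which $W$ and $X$ are independent given $U_\beta$.
\end{assum}

This is implied by the corresponding conditions of Bouaziz and Lopez. Their likelihood contrast would take the same value at any second such $\beta$ as at $\beta_0$, and nonsingularity follows from Proposition \ref{p:compare}.

\medskip\noindent\textbf{Assumption on the covariates.}

\begin{assum}\label{a:design}
Given $V=v$, the variable $X^{(1)}$ has a density $p(\cdot|v)$. There is a known bounded function $J\geq0$, with $J(X)>0$ a.s., such that $q(z,v)=J(z,v)p(z|v)$ is differentiable in $z\in\R$. The functions $q$ and $\partial_zq$ are bounded, and $\partial_zq$ is H\"older in $z$ with some exponent $\nu\in(0,1]$, uniformly in $v$.
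\end{assum}

The law of $V$ is arbitrary and may be discrete, and $\nu$ need not be known. The weight $J$ absorbs jumps of $p$ at the boundary and has no effect on the limit laws. If $X$ is uniform on the cube, one can take $J(z,v)=(1-z^2)_+^2$.

We now introduce the population version of $\Psi_n$. For $a=a_j$ or $a=1$, let
\[
\rho_a(\beta,u)=\int(aq)(u-\beta'v,v)P_V(dv),\qquad
A_{a,\beta}=J(X)\{a(X)\rho_1(\beta,U_\beta)-\rho_a(\beta,U_\beta)\}.
\]
Let $E_J$ denote expectation under the probability proportional to $J(X)\,dP$. Then
\begin{equation}\label{Aform}
A_{a,\beta}=J(X)\rho_1(\beta,U_\beta)\{a(X)-E_J[a(X)|U_\beta]\},\qquad E[A_{a,\beta}|U_\beta]=0,
\end{equation}
and $\rho_1(\beta,U_\beta)>0$ a.s. With $\mu_b(u)=E[b(W)|U=u]$, put
\[
\Psi_{a,b}(\beta)=E[A_{a,\beta}\,b(W)],\qquad \zeta_{a,b}=A_{a,\beta_0}\{b(W)-\mu_b(U)\}.
\]
The variables $\zeta_{a,b}$ and the coordinates of $S$ belong to the closed space
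\[
\A=\{R(X,W)\in L^2(P):\ E[R|X]=0,\ E[R|U,W]=0\}.
\]

\begin{lemma}\label{l:pop}
Under Assumptions \ref{a:stute}--\ref{a:design}:
\begin{enumerate}
\item[(i)] all the $\Psi_{a_j,b_l}(\beta)$ vanish if and only if $\beta=\beta_0$;
\item[(ii)] $\nabla\Psi_{a,b}(\beta_0)=-E[\zeta_{a,b}S']$;
\item[(iii)] the $\zeta_{a_j,b_l}$ span a dense subspace of $\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (\ref{Aform}),
\[
\Psi_{a,b}(\beta)=E\big[J(X)\rho_1(\beta,U_\beta)a(X)\{\mu_b(U)-E_J[\mu_b(U)|U_\beta]\}\big].
\]
The $a_j$ determine finite signed measures on the cube. So all these quantities vanish if and only if every $\mu_{b_l}(U)$ is a.s.\ a function of $U_\beta$. Apply Assumption \ref{a:ident}.

(ii) By (\ref{Aform}), $\Psi_{a,b}(\beta)=E[A_{a,\beta}\{\mu_b(U)-\mu_b(U_\beta)\}]$. The function $\mu_b$ is $C^1$, with $\dot\mu_b(U)=E[\{b(W)-\mu_b(U)\}\ell(U,W)|X]$. The gradient at $\beta_0$ is therefore $-E[A_{a,\beta_0}\dot\mu_b(U)V']$, and (\ref{Aform}) allows us to replace $V$ by $\tV$.

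(iii) Let $R\in\A$ be orthogonal to every $\zeta_{a_j,b_l}$. Since $E[R|X]=0$, we have $E[A_{a_j,\beta_0}b(W)R]=0$ for $b=b_l$ and for $b=1$. Under $E_J$, the variables $W$ and $X$ are still independent given $U$. Hence
\[
E_J\big[\rho_1(\beta_0,U)a_j(X)b(W)\{R-E_J[R|U,W]\}\big]=0.
\]
It follows that $R$ is a function of $(U,W)$, and so $R=E[R|U,W]=0$.
\end{proof}

Write $\Psi$ for the vector of the $\Psi_{a,b}$ matching the coordinates of $\Psi_n$. Step 2 of Section 5 shows that
\begin{equation}\label{unif}
\sup_{\beta\in\mathcal B}|\Psi_n(\beta)-\Psi(\beta)|=O_P(n^{-1/2}\log^2n).
\end{equation}

\begin{theorem}\label{th:cons}
Under Assumptions \ref{a:stute}--\ref{a:design}, $\tilde\beta-\beta_0=O_P(n^{-1/2}\log^2n)$.
\end{theorem}

\begin{proof}
Since $I$ is nonsingular, Lemma \ref{l:pop}(ii)--(iii) gives finitely many coordinates of $\Psi$ whose Jacobian at $\beta_0$ has full column rank. By Lemma \ref{l:pop}(i), continuity and compactness, finitely many more coordinates keep $|\Psi|$ bounded away from zero outside a given neighbourhood of $\beta_0$. Thus $|\beta-\beta_0|\lesssim|\Psi(\beta)|$ on $\mathcal B$, uniformly in large $n$. By the definition of $\tilde\beta$, we have $|\Psi(\tilde\beta)|\leq2\sup_\beta|\Psi_n-\Psi|$.
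\end{proof}

\subsection{Asymptotic normality}

The next assumption keeps $P$ away from the boundary of the model. It is used for $\hat\beta_*$ and for the lower bounds, but not for $\hat\beta$. Its second part is trivial if $C$ is independent of $(X,Y)$.

\begin{assum}\label{a:int}
The set $\{y:f(y|u)>0\}$ does not depend on $u$. The law $P$ has a density $\gamma$ with respect to $\Po$, and $\varepsilon\leq\gamma\leq1/\varepsilon$ for some $\varepsilon>0$.
\end{assum}

Under this assumption the norms of $L^2(P)$ and $L^2(\Po)$ are equivalent. Define $g_0=E[Vs(U,Y)/\gamma\,|\,O]$, so that
\begin{equation}\label{g0}
E[\varphi g_0]=\Eo[\varphi\, Vs(U,Y)]\qquad\text{for all }\varphi\in L^2(Q).
\end{equation}
By (\ref{margins}), $E[Rg_0]=E[RS]$ for $R\in\A$. So $S=\Pi g_0$, where $\Pi$ is the orthogonal projection on $\A$ in $L^2(Q)$, namely
\[
\Pi\varphi=E[\varphi|X,W]-E[\varphi|X]-E[\varphi|U,W]+E[\varphi|U].
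\]

Suppose now that (T2) holds. Let $\Lambda_C$ be the cumulative hazard of $C$, and let $M^C(z)=(1-\delta)\1\{Z\leq z\}-\Lambda_C(Z\wedge z)$. For a bounded measurable $a$, put $e_a(z)=E[a(X)|Y>z]$ and
\begin{equation}\label{ka}
k_a=-\int\frac{a(X)-e_a(z)}{\bG(z)}\,dM^C(z)
=\frac{\delta\{a(X)-e_a(Z)\}}{\bG(Z)}+\int_{-\infty}^Z\frac{de_a}{\bG}-a(X)+Ea(X).
\end{equation}
The second form follows by integration by parts. If $|a|\leq1$, the first form gives
\begin{equation}\label{env}
|k_a|\leq4/\bG(Z),\qquad\text{and}\qquad E[\bG(Z)^{-2-\eta}]\leq2E[\bG(Y)^{-1-\eta}]<\infty.
\end{equation}
Under $\Po$, the process $M^C$ is a martingale given $(X,Y)$. Therefore
\begin{equation}\label{kanorm}
\Eo[k_a|X,Y]=0,\qquad E[k_ag_0]=0,\qquad \Eo[k_a^2]\leq E[a(X)^2/\bG(Y)].
\end{equation}
Also $Ek_a=\Eo k_a=0$ by (\ref{margins}), because $k_a$ is a function of $(X,Y,\delta)$ plus a function of $(Y,C)$.

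Let $\A_*$ be the closed span of $\A$ and all the $k_a$. By the last inequality in (\ref{kanorm}), it suffices to use the $k_{a_j}$. Let $S_*$ be the projection of $g_0$ on $\A_*$, and let $I_*=E[S_*S_*']$. Since $E[(k_a-\Pi k_a)g_0]=-E[k_aS]$, we have for every $\xi\in\R^{d-1}$
\begin{equation}\label{Istar}
\xi'I_*\xi=\xi'I\xi+\sup_{a\text{ bounded}}\frac{(E[k_a\,\xi'S])^2}{E[(k_a-\Pi k_a)^2]}\qquad(0/0=0).
\end{equation}

\begin{theorem}\label{th:norm}
Let Assumptions \ref{a:stute}--\ref{a:design} hold.
\begin{enumerate}
\item[(i)] Without any tail condition, $\hat I\to I$ in probability and
\[
\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}S(O_i)+o_P(1)\Longrightarrow\mathcal N(0,I^{-1}).
\]
\item[(ii)] Under Assumption \ref{a:int} and (T2), the same holds for $(\hat\beta_*,\hat I_*,S_*,I_*)$.
\item[(iii)] With probability tending to one, $\hat\beta_{\rm ad}=\hat\beta$ under (T1), and $\hat\beta_{\rm ad}=\hat\beta_*$ under (T2).
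\end{enumerate}
\end{theorem}

The proof rests on the following expansion. Call a sequence \emph{negligible} if its norm is $o_P((\log n)^{-r})$ for every $r$. Let $\zeta$ be the vector of the $\zeta_{a,b}$ matching the coordinates of $\Psi_n$. Put $D=\nabla\Psi(\beta_0)$ and $\Omega=E[\zeta\zeta']+N^{-1}\mathrm{Id}$.

\begin{main}
Under Assumptions \ref{a:stute}--\ref{a:design}, the sequences
\[
\hat D-D,\qquad\hat\Omega-\Omega,\qquad
\sqrt n\{\Psi_n(\tilde\beta)-D(\tilde\beta-\beta_0)\}-\frac1{\sqrt n}\sum_{i=1}^n\zeta(O_i)
\]
are negligible. Under (T2) the same is true for $\Psi_n^*$, with $k_{a_1},\dots,k_{a_N}$ appended to $\zeta$ and $N$ zero rows appended to $D$.
\end{main}

\begin{proof}[Proof of Theorem \ref{th:norm}]
Let $g=S$ in case (i) and $g=g_0$ in case (ii). In both cases $D=-E[\zeta g']$, by Lemma \ref{l:pop} and (\ref{kanorm}). Put $S_n=-D'\Omega^{-1}\zeta$. Its $j$th coordinate is the combination $w'\zeta$ which minimizes $E(g_j-w'\zeta)^2+|w|^2/N$. Comparison with a fixed finitely supported $w$ shows that $E(g_j-S_{n,j})^2$ tends to the squared distance from $g_j$ to $\A$ in case (i), and to $\A_*$ in case (ii). By Pythagoras' theorem, $S_n$ tends in $L^2$ to $S$, respectively $S_*$. Hence $D'\Omega^{-1}D=E[S_ng']$ tends to $I$, respectively $I_*$.

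The operator norms of $\Omega^{-1}$ and $\hat\Omega^{-1}$ are at most $N$. The norms of $D$, $\sqrt n(\tilde\beta-\beta_0)$ and $n^{-1/2}\sum\zeta(O_i)$ are bounded in probability by powers of $\log n$. The Main Lemma and (\ref{onestep}) therefore give consistency of the estimated information, and the representation
\[
n^{-1/2}\sum_i(D'\Omega^{-1}D)^{-1}S_n(O_i)+o_P(1)
\]
for the normalized estimation error. As $S_n$ is centred, (i) and (ii) follow. Part (iii) is proved in Section 7.1.
\end{proof}

\subsection{Efficiency}

Let $\mathcal P$ be the set of all laws satisfying (\ref{model}), for some index, and Assumption \ref{a:stute}. A \emph{regular path} is a family $P_t\in\mathcal P$, $t\downarrow0$, with indices $\beta_t=\beta_0+t\xi+o(t)$, whose observed laws $Q_t$ are differentiable in quadratic mean at $Q$. This means that, for some score $g\in L^2(Q)$,
\[
\int\big(dQ_t^{1/2}-dQ^{1/2}-\tfrac t2\,g\,dQ^{1/2}\big)^2=o(t^2).
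\]
An estimator $\check\beta$ is \emph{regular} if $\sqrt n(\check\beta-\beta_{1/\sqrt n})$ has the same limit law under $Q_{1/\sqrt n}^{\otimes n}$ for all regular paths. We call an estimator \emph{efficient} if it is regular with limit $\mathcal N(0,\Sigma)$ and the following two lower bounds hold.
\begin{itemize}
\item The limit law of every regular estimator is the convolution of $\mathcal N(0,\Sigma)$ with some probability measure.
\item For every estimator $\check\beta$ and every subconvex loss $l$,
\[
\sup_{\mathcal F}\liminf_n\max_{\mathcal F}E_{1/\sqrt n}\,l\big(\sqrt n(\check\beta-\beta_{1/\sqrt n})\big)\geq\int l\,d\mathcal N(0,\Sigma),
\]
where $\mathcal F$ runs over the finite sets of regular paths.
\end{itemize}

\begin{theorem}\label{th:eff}
Let Assumptions \ref{a:stute}--\ref{a:int} hold.
\begin{enumerate}
\item[(i)] The estimator $\hat\beta$ is regular. It is efficient, so that the bound is $I^{-1}$, in each of the following cases:
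\begin{enumerate}
\item[(a)] (T1) holds;
\item[(b)] $C$ and $X$ are independent given $(U,Y)$, as when $C$ is independent of $(X,Y)$;
\item[(c)] $\int\min\{f(y|u),f(y|\tilde u)\}\bG(y)^{-1}dy=\infty$ for $P_U\otimes P_U$-almost all $(u,\tilde u)$.
\end{enumerate}
\item[(ii)] Under (T2), $\hat\beta_*$ is efficient. The bound is $I_*^{-1}$, with $I_*$ given by (\ref{Istar}).
\end{enumerate}
In particular, $\hat\beta_{\rm ad}$ is efficient under (T1) and under (T2).
\end{theorem}

The proof is in Sections 7.2--7.4. Section 4.2 shows that $I_*\neq I$ does occur. Case (c) shows that the moment in (T2) is nearly the right one: if the ratios $f(y|u)/f(y|\tilde u)$ are bounded, no gain over $I^{-1}$ is possible when $E[1/\bG(Y)]=\infty$.

\section{Comparison of variances and an example}

\subsection{The truncated Kaplan--Meier likelihood}

Bouaziz and Lopez keep the responses in a compact set $A_\tau$ on which $\bG$ is bounded away from zero, and they trim with an indicator $J_0$ depending on $U$. Put $s_\tau(U,Y)=s(U,Y)-E[s(U,Y)|U,Y\in A_\tau]$. By their formula for the gradient of the conditional density, their score for the free coordinates of the index is $f_1=J_0\tV s_\tau(U,Y)\1\{Y\in A_\tau\}$. Since $E[f_1|Y]=0$, the martingale term in their representation vanishes. The covariance in their main theorem is thus
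\[
\Sigma_\tau=\mathcal V_\tau^{-1}E[\psi_\tau\psi_\tau']\mathcal V_\tau^{-1},\qquad\psi_\tau=\delta f_1/\bG(Y),\qquad\mathcal V_\tau=E[f_1f_1'],
\]
evaluated at the limit of their selected bound. The information in the binary regression of $\delta$ on $X$ is
\[
I_\delta=E\Big[\tV\tV'\frac{\dot\pi(U)^2}{\pi(U)\{1-\pi(U)\}}\Big].
\]

\begin{proposition}\label{p:compare}
Under Assumptions \ref{a:stute} and \ref{a:link}, $I\geq\Sigma_\tau^{-1}+I_\delta$ for every $A_\tau$ and $J_0$ such that $\mathcal V_\tau$ is nonsingular. Hence $\Sigma_\tau\geq I^{-1}$, and the difference is positive definite if $I_\delta$ is.
\end{proposition}

\begin{proof}
Let $S_\delta=E[S|X,\delta]=\tV\dot\pi(U)\{\delta-\pi(U)\}/[\pi(U)\{1-\pi(U)\}]$. Its covariance is $I_\delta$, so that of $S-S_\delta$ is $I-I_\delta$. We have $\psi_\tau=\delta\psi_\tau$ and $E[\psi_\tau|X]=E[f_1|X]=0$. Hence $E[\psi_\tau|X,\delta]=0$, and
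\[
E[\psi_\tau(S-S_\delta)']=E[\psi_\tau S']=E[f_1\tV's(U,Y)]=\mathcal V_\tau.
\]
The matrix Cauchy--Schwarz inequality gives $\mathcal V_\tau E[\psi_\tau\psi_\tau']^{-1}\mathcal V_\tau\leq I-I_\delta$.
\end{proof}

\subsection{Example: exponential regression}

Let $X$ be uniform on the cube. Given $X$, let $Y$ be exponential with rate $\lambda(U)$, where $\lambda$ is positive and $C^1$ with $\dot\lambda>0$. The choice $\lambda=\exp$ gives a Cox model. Let $C$ be exponential with rate $\lambda_C$, and let Assumption \ref{a:stute} hold. Then Assumptions \ref{a:link}--\ref{a:design} are satisfied. If $\lambda_{\min}$ is the minimum of $\lambda$ on the range of $U$, then (T1) holds for $\lambda_C>\lambda_{\min}$ and (T2) holds for $\lambda_C<\lambda_{\min}$. The two regimes thus cover every censoring rate but one.

\medskip\noindent\textbf{Size of the improvement.}
Here $\pi=\lambda/(\lambda+\lambda_C)$, $\ell(u,y)=(1-\lambda y)\dot\lambda/\lambda$ and $\ell(u,\infty)=-\pi\dot\lambda/\lambda$. With $\Xi=\tV\tV'(\dot\lambda/\lambda)^2(U)$, integration gives
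\[
I=E[\Xi\,(\pi-\pi^2+\pi^3)],\qquad I-I_\delta=E[\Xi\,\pi^3].
\]
If $\pi(U)\leq\pi_0$ a.s., Proposition \ref{p:compare} yields
\[
\Sigma_\tau\geq\Big(1+\frac{1-\pi_0}{\pi_0^2}\Big)I^{-1}\qquad\text{for every }\tau.
\]
The factor is $3$ for $\pi_0=1/2$ and $13$ for $\pi_0=1/4$, and it is unbounded as $\pi_0\to0$.

\medskip\noindent\textbf{Conditionally independent censoring.}
At $P=\Po$, the information of Zhao \emph{et al.} (2022) equals $E[\Xi\pi]$. It exceeds $I$, by a factor of at most $4/3$. By Theorem \ref{th:eff}(i)(b), an estimator attaining their bound cannot be regular under Stute's condition. The two censoring models therefore have different bounds, even at a law which belongs to both.

\medskip\noindent\textbf{The censored times can be informative.}
Let $\lambda_C<\lambda_{\min}$ and $a(X)=\lambda(U)$. Then $\dot e_a(z)=-\mathrm{Var}(\lambda(U)|Y>z)<0$ for $z>0$, so $\omega(c)=\int_0^cde_a/\bG$ is strictly decreasing. Put $\omega_0(c)=\{\omega(c)-E[\omega(C)|C\leq1]\}\1\{c\leq1\}$. Fix $\xi\neq0$ and a small $\sigma>0$, and take
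\[
\gamma=1+\sigma\,\xi'\tV\,\1\{Y>1\}\,\omega_0(C).
\]
This law satisfies (\ref{margins}) and Assumption \ref{a:int}. We have $\Eo[k_aS]=0$, because $\Eo[\tV|U,Y,C]=0$. On $\{\delta=0\}$, (\ref{ka}) reads $k_a=\omega(C)-a(X)+Ea(X)$. Hence
\[
E[k_a\,\xi'S]=\sigma\,E\big[(\xi'\tV)^2\ell(U,\infty)\bF(1|U)\big]\,E[\omega_0(C)^2]\neq0.
\]
By (\ref{Istar}), $\xi'I_*\xi>\xi'I\xi$.

\section{Proof of Main Lemma}

\textbf{Step 1: smoothness and bias.} We can write
\[
A_{a,\beta}=J(X)\int\{a(X)q-aq\}\big(X^{(1)}+\beta'(V-v),v\big)P_V(dv).
\]
For $j\leq N$, the function $a_jq$ has $C^{1+\nu}$ norm $O(N^2)$ in its first argument. So $\nabla\Psi_{a,b}$ is $\nu$-H\"older with constant $O(N^2)$. By symmetry, $EH_\beta^{a,b}=E[A^h_{a,\beta}b(W)]$, where $A^h_{a,\beta}$ is obtained by convolving $q$ and $aq$ with $K_h$ in their first argument. Since $K$ is even, uniformly in $\beta$,
\begin{equation}\label{bias}
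|EH_\beta^{a,b}-\Psi_{a,b}(\beta)|\lesssim N^2h^{1+\nu},\qquad|\nabla EH_\beta^{a,b}-\nabla\Psi_{a,b}(\beta)|\lesssim N^2h^\nu.
\end{equation}
At $\beta_0$, the variable $2E[H^{a,b}_{\beta_0}(O,O_2)|O]$ equals
\[
J(X)\big\{a(X)b(W)K_h*\rho_1-b(W)K_h*\rho_a-a(X)K_h*(\rho_1\mu_b)+K_h*(\rho_a\mu_b)\big\}(U).
\]
By Assumption \ref{a:link}, $\mu_b$ is locally Lipschitz, uniformly in $b$. The four convolved functions have compact support and Lipschitz constants $O(N^2)$. Hence
\begin{equation}\label{proj}
\big|2E[H^{a,b}_{\beta_0}(O,O_2)|O]-\zeta_{a,b}(O)\big|\lesssim N^2h.
\end{equation}

\noindent\textbf{Step 2: fluctuations.} In Steps 2 and 3, $m$ is either $n$ or $\lfloor n/L\rfloor$, and $\Psi_m$ is computed from the whole sample or from one block. For large $n$ we have $mh\geq\sqrt n/2$ and $mh^2\geq L/2$. Let $H$ be a coordinate of $\nabla^iH_\beta^{a,b}$, with $i\in\{0,1\}$. Since $\rho_1$ is bounded,
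\[
|H|\lesssim h^{-1-i},\qquad\sup_oE|H(o,O)|\lesssim h^{-i},\qquad\sup_oE[H(o,O)^2]\lesssim h^{-1-2i}.
\]
Apply the Hoeffding decomposition. By Hoeffding's inequality, the linear part is $O(h^{-i}m^{-1/2}\sqrt{\log n})$ outside an event of probability $O(n^{-r})$, for any fixed $r$.

The degenerate part is $\binom m2^{-1}\sum_jd_j$, where $d_j=\sum_{l<j}H_2(O_l,O_j)$ and $H_2$ is the doubly centred kernel. The $d_j$ are martingale differences. For $p\geq4$, Rosenthal's inequality given $O_j$ yields
\[
\|d_j\|_p\lesssim h^{-i}\{(m/h)^{1/2}+m^{1/p}/h\}\lesssim h^{-i}(m/h)^{1/2}.
\]
By Burkholder's inequality, the degenerate part has $L^p$ norm $O(h^{-i}m^{-1/2}n^{-1/4})$. It therefore exceeds $h^{-i}m^{-1/2}n^{-1/5}$ with probability $O(n^{-p/20})$.

The kernels are Lipschitz in $\beta$ with constant $O(h^{-3})$. Choose $p$ and $r$ large, and take a union bound over a grid of mesh $n^{-3}$, over the coordinates and over the blocks. Together with (\ref{bias}), this proves (\ref{unif}). It also shows that $\sup_\beta|\nabla\Psi_m-\nabla\Psi|$ is negligible, because $L$ grows faster than any power of $\log n$. Applying Hoeffding's inequality to the difference in (\ref{proj}) shows likewise that $\sqrt m\,\Psi_m(\beta_0)-m^{-1/2}\sum\zeta(O_i)$ is negligible. Both statements hold uniformly over the blocks.

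\medskip\noindent\textbf{Step 3: expansion at $\tilde\beta$.} Theorem \ref{th:cons}, the H\"older bound on $\nabla\Psi$ and Step 2 show that $\nabla\Psi_m-D$ is negligible, uniformly on the segment $[\beta_0,\tilde\beta]$. Hence $\hat D-D$ is negligible, and so is
\begin{equation}\label{blockexp}
\sqrt m\{\Psi_m(\tilde\beta)-D(\tilde\beta-\beta_0)\}-m^{-1/2}\textstyle\sum\zeta(O_i),
\end{equation}
uniformly over the blocks. Under (T2), Lemma \ref{l:km} below and a union bound over $N(L+1)$ events extend this to $\Psi^*_m$.

\medskip\noindent\textbf{Step 4: the weight matrix.} Now let $m=\lfloor n/L\rfloor$. Then $\sqrt m\,D(\tilde\beta-\beta_0)$ is negligible. By (\ref{blockexp}), we may replace $\sqrt m\,\Psi^{(r)}(\tilde\beta)$ in $\hat\Omega$ by the block sums $m^{-1/2}\sum\zeta(O_i)$. These are i.i.d., centred, with covariance $E[\zeta\zeta']$. The $\zeta_{a,b}$ are uniformly bounded and the $k_{a_j}$ satisfy (\ref{env}). By the Marcinkiewicz--Zygmund inequality, the coordinates of the block sums have uniformly bounded moments of order $2+\eta$, where we take $\eta=1$ for $\Psi_n$. By the von Bahr--Esseen inequality, each entry of their empirical second moment matrix has error $O(L^{-\eta/(2+\eta)})$ in $L^{1+\eta/2}(P)$. There are $O(N^4)$ entries, so $\hat\Omega-\Omega$ is negligible. \qed

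\section{Conclusion}

Under Stute's condition, the index can be estimated with covariance $I^{-1}$ without Kaplan--Meier weights, truncation or tail assumptions. This improves on the weighted likelihood for every truncation bound. It is optimal under heavy censoring and under independent censoring. Under light censoring the optimal covariance is $I_*^{-1}$, and the Kaplan--Meier weights enter only through auxiliary moments.

The results have some limits. Our smoothness assumptions are not nested with those of Bouaziz and Lopez. We need one derivative in the index and none in the response, but over the whole range of $Y$, and we impose an explicit condition on the covariates. When neither (T1) nor (T2) holds, we make no claim about $\hat\beta_{\rm ad}$. The estimator $\hat\beta$ remains regular there and Proposition \ref{p:compare} still applies, but outside cases (b) and (c) we have not determined the bound. Finally, the sequences $N$, $L$ and $h$ were chosen for the proofs, and we have not studied small samples.

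\section{Appendix}

\subsection{Kaplan--Meier integrals without truncation}

Let $R_n(z)=\#\{i:Z_i\geq z\}$. Since $F$ is continuous, $R_n(z)=n\bF_n(z-)\bG_n(z)$ and $\bH=\bF\bG$. We use the following linear bounds (Gill, 1980, Theorem 3.2.1; Shorack and Wellner, 1986, Section 10.3). For $x\geq1$, with probability $1-O(1/x)$ uniformly in $n$, for all $z\leq Z_{(n)}$,
\begin{equation}\label{linear}
\bF_n(z)\leq x\bF(z),\qquad\bG_n(z)\leq x\bG(z),\qquad x^{-1}\leq\frac{R_n(z)}{n\bH(z)}\leq x.
\end{equation}
On this event $\bG/\bG_n\leq x^2$. Under (T2), Markov's inequality gives $\bF\lesssim\bG^{1+\eta}$, and hence
\begin{equation}\label{tails}
\bF\lesssim\bH^{(1+\eta)/(2+\eta)},\qquad \bH^{1/2}\lesssim\bG.
\end{equation}
Under (T2) there are no ties, so (\ref{linear}) gives $\bH(Z_{(n)})\leq x/n$ and
\begin{equation}\label{last}
\bF_n(Z_{(n)}-)\lesssim x\,(x/n)^{(1+\eta)/(2+\eta)}.
\end{equation}

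\begin{proof}[Proof of Theorem \ref{th:norm}(iii)]
Under (T2), use (\ref{last}). Under (T1), (\ref{linear}) and $R_n\geq1$ give, at $z=Z_{(n)}$,
\[
\bF_n(z-)\geq\bF(z)/x^2,\qquad n\bF_n(z-)^2\geq\bF(z)/\{x^3\bG(z)\}.
\]
Let $\tau_H\leq\infty$ be the upper endpoint of the law of $Z$. If $\bF(\tau_H)>0$, the first bound shows that $n\bF_n(Z_{(n)}-)^2\to\infty$ in probability. Otherwise (T1) forces $C<\tau_H$ a.s., and $\bG(z)/\bF(z)\leq E[\1\{C\geq z\}/\bF(C)]\to0$ as $z\uparrow\tau_H$. The second bound then gives the same conclusion.
\end{proof}

The next lemma is the representation of Stute (1996), with the polynomial control of the remainder that our growing number of moments requires. The martingale method follows Gill (1980) and Akritas (2000).

\begin{lemma}\label{l:km}
Under Assumption \ref{a:stute} and (T2), there is $\kappa>0$ such that
\[
\sup_{|a|\leq1}P\Big(\Big|\sqrt n\,T_n(a)-n^{-1/2}\sum_ik_a(O_i)\Big|>n^{-\kappa}\Big)=O(n^{-\kappa}).
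\]
\end{lemma}

\begin{proof}
Consider the filtration which reveals $(\delta_i,\delta_iX_i)$ at time $Z_i$. By Assumption \ref{a:stute}, the law of $X$ given $Z=z$ and $\delta=1$ is its law given $Y=z$. Moreover $de_a(z)=\{e_a(z)-E[a(X)|Y=z]\}dF(z)/\bF(z)$. Therefore
\[
M(z)=\sum_i\big[\delta_i\1\{Z_i\leq z\}\{a(X_i)-e_a(Z_i)\}+e_a(Z_i\wedge z)-Ea(X)\big]
\]
is a martingale, with $d\langle M\rangle\leq4R_n\,dF/\bF$. By (\ref{ka}), $\sum_ik_a(O_i)=\int dM/\bG-\sum_i\{a(X_i)-Ea(X)\}$. The function $\bF_n$ jumps by $-\delta_i/\{n\bG_n(Z_i)\}$ at $Z_i$, and $R_n(z)/\{n\bG_n(z)\}=\bF_n(z-)$. Integration by parts thus gives
\[
\frac1n\int\frac{dM}{\bG_n}=\frac1n\sum_i\frac{\delta_ia(X_i)}{\bG_n(Z_i)}+\bF_n(Z_{(n)})e_a(Z_{(n)})-Ea(X).
\]
The difference to be bounded is therefore exactly
\begin{equation}\label{kmrem}
n^{-1/2}\int\big(\bG_n^{-1}-\bG^{-1}\big)dM-\sqrt n\,\bF_n(Z_{(n)})e_a(Z_{(n)}).
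\end{equation}
Use (\ref{linear}) with $x=n^\varrho$, where $\varrho>0$ is small. By (\ref{last}), the second term of (\ref{kmrem}) is bounded by a negative power of $n$.

For the first term we use Lenglart's inequality: a locally square integrable martingale $\tilde M$ starting at zero satisfies $P(\sup|\tilde M|>r)\leq v/r^2+P(\langle\tilde M\rangle_\infty>v)$ for all $r,v>0$. Choose $z_n$ with $\bH(z_n)=n^{-1/2}$. The process $1-\bG_n(z+)/\bG(z)$, stopped at $z_n\wedge Z_{(n)}$, is a martingale. Its predictable variation is $\int(\bG_n/\bG)^2d\Lambda_C/R_n$, which is at most $x^3n^{-1/2}$ on the event (\ref{linear}). So $|1-\bG_n/\bG|\leq n^{-1/8}$ up to $z_n\wedge Z_{(n)}$, except with probability $O(x^3n^{-1/4}+x^{-1})$.

On the intersection of these events, the first term of (\ref{kmrem}) has predictable variation at most
\[
4x\int_{-\infty}^{Z_{(n)}}\Big(\frac{\bG}{\bG_n}-1\Big)^2\frac{dF}{\bG}\ \lesssim\ xn^{-1/4}+x^5\bF(z_n)^{\eta/(1+\eta)},
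\]
by H\"older's inequality and (T2). By (\ref{tails}), this is bounded by a negative power of $n$ if $\varrho$ is small enough. A second use of Lenglart's inequality completes the proof.
\end{proof}

\subsection{Regularity of the estimators}

If $Q_t$ has score $g$, then for any bounded functions $\varphi_t$ of $O$,
\begin{equation}\label{dqm}
E_t\varphi_t-E\varphi_t=tE[\varphi_tg]+o(t)\|\varphi_t\|_{L^2(Q)}+O(t^2)\|\varphi_t\|_\infty.
\end{equation}
To see this, write $dQ_t-dQ=2\,dQ^{1/2}(dQ_t^{1/2}-dQ^{1/2})+(dQ_t^{1/2}-dQ^{1/2})^2$.

\begin{lemma}\label{l:reg}
Under Assumptions \ref{a:stute}--\ref{a:int}, consider a regular path with direction $\xi$ and score $g$. Then $E[Sg]=I\xi$. Under (T2), also $E[S_*g]=I_*\xi$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Write $E_t[b(W)|X]=\mu_{b,t}(U_{\beta_t})$, with $0\leq\mu_{b,t}\leq1$. Put $\varphi_t=A_{a,\beta_t}\{b(W)-\mu_{b,t}(U_{\beta_t})\}$. These functions are uniformly bounded. We have $E_t\varphi_t=0$, and $E\varphi_t=\Psi_{a,b}(\beta_t)$ by (\ref{Aform}).

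For any $|\chi|\leq1$, the variable $\chi(X)\{b(W)-\mu_{b,t}(U_{\beta_t})\}$ has mean zero under $Q_t$. Since $Q_t\to Q$ in total variation, its mean under $Q$ tends to zero uniformly in $\chi$. Thus $\mu_{b,t}(U_{\beta_t})\to\mu_b(U)$ in $L^1(Q)$, and $\varphi_t\to\zeta_{a,b}$ in $L^2(Q)$. Now (\ref{dqm}) and Lemma \ref{l:pop}(ii) give $E[\zeta_{a,b}g]=E[\zeta_{a,b}S']\xi$. By Lemma \ref{l:pop}(iii), $\Pi g=\xi'S$, which proves the first claim.

For the second claim it suffices to show that $E[k_ag]=0$ whenever $|a|\leq1$. Indeed $g-\xi'g_0$ is then orthogonal to $\A_*$.

\medskip\noindent\textbf{Step 2.} Assume (T2), and let $\bH_t$ and $\bG_t$ refer to $P_t$. Choose $y=y_t$ with $\bH(y)=t^{2-\varrho}$. If $\varrho>0$ is small, (\ref{tails}) gives
\begin{equation}\label{yt}
\bF(y)=o(t),\qquad t/\bG(y)=o(1).
\end{equation}
The Hellinger distance from $Q_t$ to $Q$ is $O(t)$. Hence $|\bH_t^{1/2}-\bH^{1/2}|\lesssim t$, and $\bH_t/\bH\to1$ uniformly on $(-\infty,y]$. Also $\int|\varphi|\,d|Q_t-Q|\lesssim t(E\varphi^2+E_t\varphi^2)^{1/2}$ for any $\varphi$. For $\varphi=\1\{Z\leq y\}/\bH_t(Z)$, both second moments are $O(1/\bH(y))$.

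Under $P_t$, the hazard measure of $C$ is $Q_t(Z\in dz,\delta=0)/\bH_t(z)$. Its distance from $d\Lambda_C$ in total variation on $(-\infty,y]$ is at most
\[
\int\frac{\1\{Z\leq y\}}{\bH_t(Z)}\,d|Q_t-Q|+E\Big[\1\{Z\leq y\}\Big|\frac1{\bH_t(Z)}-\frac1{\bH(Z)}\Big|\Big]\lesssim t\bH(y)^{-1/2}\to0.
\]
By the product-integral formula, $\bG_t/\bG\to1$ uniformly on $(-\infty,y]$.

\medskip\noindent\textbf{Step 3.} Put $\Phi_t(z)=\1\{C\geq z\}/\bG_t(z)$ and
\[
\varphi_t=\int_{z<Y\wedge y}\{a(X)-e_a(z)\}\,d\Phi_t(z),
\]
where $e_a$ is still computed under $P$. This is a function of $O$. By Step 2, $|\varphi_t|\lesssim1/\bG(Z\wedge y)$. Since $e_a$ is continuous, $\varphi_t\to k_a$ almost surely under $Q$, and by (\ref{env}) also in $L^2(Q)$.

Let $\Po_t$ be associated with $P_t$ as $\Po$ is with $P$. Under $\Po_t$, $\varphi_t$ has mean zero given $(X,Y)$, because $E_t\Phi_t(z)=1$. Under $\Po$, it has mean zero given $C$, because $E[\{a(X)-e_a(z)\}\1\{Y>z\}]=0$. Moreover,
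\[
\varphi_t=a(X)\Big\{\frac{\delta\1\{Y\leq y\}}{\bG_t(Y)}-1\Big\}-\int_{z<Y\wedge y}e_a\,d\Phi_t+a(X)\Phi_t(y)\1\{Y>y\}.
\]
By (\ref{margins}), the first two terms have the same mean under $P$ and $\Po$, and likewise under $P_t$ and $\Po_t$. The third is at most $\1\{Z\geq y\}/\bG_t(y)$ in absolute value, so its mean is $O(\bF(y))$ under all four laws. By (\ref{yt}), $E_t\varphi_t$ and $E\varphi_t$ are $o(t)$, and so is $t^2\|\varphi_t\|_\infty$. Now (\ref{dqm}) gives $E[k_ag]=0$.
\end{proof}

\subsection{Paths which preserve Stute's condition}

Assumptions \ref{a:stute}--\ref{a:int} are in force from now on. Define
\[
\mathcal D=\{\Delta(X,Y,C)\text{ bounded}:\ \Eo[\Delta|X,Y,\delta]=0,\ \Eo[\Delta|Y,C]=0\}.
\]
By (\ref{margins}), $\gamma-1\in\mathcal D$. Conversely, take any law under which $C$ is independent of $(X,Y)$, and add to it the signed measure $\Delta\,d\Po$, with $\Delta\in\mathcal D$. The laws of $(X,Y,\delta)$ and $(Y,C)$ do not change. So the sum satisfies Stute's condition, provided it is nonnegative.

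\begin{lemma}\label{l:paths}
Let $\xi\in\R^{d-1}$ and $\Delta\in\mathcal D$. Let $r_1(X)$ and $r_3(C)$ be bounded and centred, and let $r_2(u,y)$ be bounded and continuous. Put
\[
g^\circ=\xi'Vs(U,Y)+r_1(X)+r_2(U,Y)-E[r_2(U,Y)|U]+r_3(C).
\]
There is a regular path with $\beta_t=\beta_0+t\xi$ whose score $g$ satisfies $E[\varphi g]=\Eo[\varphi(g^\circ+\Delta)]$ for all $\varphi\in L^2(Q)$. Along it, $X$ has law $(1+tr_1)P_X$ and $C$ has law $G_t=(1+tr_3)G$.
\end{lemma}

\begin{proof}
Let $\Po_t$ be the law under which $X$ and $C$ have the stated distributions, $C$ is independent of $(X,Y)$, and $Y$ given $X$ has density proportional to $f(y|U_{\beta_t})\{1+tr_2(U_{\beta_t},y)\}$. Its density with respect to $\Po$ has the form $\gamma_t^\circ=l_t(X,Y)\{1+tr_3(C)\}$. By Assumption \ref{a:link}, $(l_t^{1/2}-1)/t$ converges in $L^2(\Po)$, and $((\gamma^\circ_t)^{1/2}-1)/t\to g^\circ/2$.

We would like to add $\Delta_t=\gamma-1+t\Delta\in\mathcal D$ to $\gamma_t^\circ$, but the sum may be negative where $l_t$ is small. Let $B_t=\{|l_t-1|>\varepsilon/4\}$. On $B_t$ we have $1+l_t\lesssim(l_t^{1/2}-1)^2$, so uniform integrability gives $\Eo[(1+l_t)\1_{B_t}]=o(t^2)$. Put
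\[
p_t=\Po(B_t|Y),\qquad\Gamma_t=B_t^c\cap\{p_t\leq\varepsilon^2/16\},\qquad\chi_t=\frac{\Eo[\Delta_t\1_{B_t}|Y,C]}{1-p_t}\1\{p_t\leq\varepsilon^2/16\},
\]
and define $\gamma_t=\gamma_t^\circ+(\Delta_t+\chi_t)\1_{\Gamma_t}$.

The added term belongs to $\mathcal D$. Its mean given $(Y,C)$ is zero by the choice of $\chi_t$. Its mean given $(X,Y,\delta)$ is zero because $B_t$ and $\Gamma_t$ are determined by $(X,Y)$, and $\Eo[\chi_t|X,Y,\delta]=\Eo[\chi_t|Y,\delta]=0$.

For small $t$ we have $|\Delta_t|\leq2/\varepsilon$ and $|\chi_t|\leq\min(4p_t/\varepsilon,\varepsilon/4)$. On $\Gamma_t$, the difference $\gamma_t-\gamma=\gamma_t^\circ-1+t\Delta+\chi_t$ is then at most $3\varepsilon/4$ in absolute value. Off $\Gamma_t$, $\gamma_t=\gamma_t^\circ$. Thus $\gamma_t\geq0$, and $dP_t=\gamma_t\,d\Po$ defines a law in $\mathcal P$.

By Markov's inequality, $\Gamma_t^c$ has probability $o(t^2)$ under both $P$ and $P_t$. Also $\Eo[p_t^2]\leq\Po(B_t)=o(t^2)$, and $\gamma_t^\circ$ is bounded on $\Gamma_t$. Hence $t^{-1}(\gamma_t-\gamma)\1_{\Gamma_t}\to g^\circ+\Delta$ in $L^2(\Po)$. So $P_t$ is differentiable in quadratic mean with score $(g^\circ+\Delta)/\gamma$. This property passes to image laws, the score being replaced by its conditional expectation (Bickel \emph{et al.}, 1993, Proposition A.5.5).
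\end{proof}

Under heavy censoring there are further, one-sided paths. They place a mass of order $t$ at responses so large that they are almost never observed.

\begin{lemma}\label{l:far}
Assume (T1). Let $\chi_0(u,c)$ be continuous with $|\chi_0|\leq1/4$, and put $\chi(u,c)=\chi_0(u,c)-E[\chi_0(U,c)|Y>c]$. With $\bar\gamma=\Eo[\gamma|O]$, let
\[
\lambda_\chi=\frac{(1-\delta)\{1+\chi(U,Z)\}}{\bar\gamma\,\bF(Z)}.
\]
For every score $g$ of Lemma \ref{l:paths} and every $\sigma\geq0$, there is a regular path with the same $\beta_t$ and with score $g+\sigma(\lambda_\chi-1)$.
\end{lemma}

\begin{proof}
Put $w(u,c)=\{1+\chi(u,c)\}\bF(c|u)/\bF(c)$, so that $E[w(U,c)]=1$. By (T1) and dominated convergence, $\bar w(u)=\int w(u,c)dG(c)$ is bounded and continuous. Let $\bar w_t(X)$ be the probability density with respect to $P_X$ which is proportional to $\bar w(U_{\beta_t})\{1+tr_1(X)\}$. It tends uniformly to $\bar w(U)$.

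Fix $c_0$ with $P(C\leq c_0)>0$ and $\bF(c_0)>0$. Choose $y_t>c_0$ with $y_t\to\infty$ and $\bG(y_t)\leq t^2$. Define
\[
w_t(X,c)=w(U,c)\1\{c<y_t\}+\bar w_t(X)\1\{c\geq y_t\}+\vartheta_t(X)\1\{c\leq c_0\},
\]
where $\vartheta_t$ is determined by $\int w_t(X,c)dG_t(c)=\bar w_t(X)$. Then $E\vartheta_t(X)=0$ and $\vartheta_t\to0$ uniformly. For $c\leq c_0$ we have $w(U,c)\geq\bF(c_0|U)/2$, which is bounded away from zero by continuity and Assumption \ref{a:int}. So for small $t$, $w_t$ is a probability density with respect to $P_X\otimes G_t$, with marginals $\bar w_tP_X$ and $G_t$.

Let $P_t^\infty$ be the law under which $(X,C)$ has this density and $Y$ is independent of $(X,C)$ and uniform on $[y_t,y_t+1]$. Since $w_t=\bar w_t$ for $c\geq y_t$, this law satisfies Stute's condition with censoring law $G_t$. The same is true of the path $P_t$ of Lemma \ref{l:paths}, and therefore of the mixture $(1-\sigma t)P_t+\sigma tP_t^\infty$. The ratio of the two covariate laws is a function of $U_{\beta_t}$, so the mixture also satisfies (\ref{model}) with index $\beta_t$.

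Apart from a mass $O(t^2)$, the observed law under $P_t^\infty$ has a density $\lambda_t$ with respect to $Q$ such that $\lambda_t\to\lambda_\chi$ a.s.\ and $0\leq\lambda_t\lesssim(1-\delta)/\bF(Z)$. This envelope has second moment $E[1/\bF(C)]<\infty$. For $x,x'\geq0$ we have $|\sqrt{x^2+x'}-1|\leq2|x-1|+x'$. Apply this with $x^2=(1-\sigma t)dQ_t/dQ$ and $x'=\sigma t\lambda_t$. The quotient $(\sqrt{x^2+x'}-1)/t$ then has uniformly integrable square, and it tends in probability to $\{g+\sigma(\lambda_\chi-1)\}/2$. It thus converges in $L^2(Q)$. The remaining mass of the mixture is $o(t^2)$.
\end{proof}

\subsection{The tangent space and proof of Theorem \ref{th:eff}}

The scores of Lemma \ref{l:paths} form a linear space. Under (T1) we enlarge it to the set of scores of Lemma \ref{l:far}, which is a convex cone. Let $\mathcal T$ be the closed linear span of this set.

\begin{lemma}\label{l:orth}
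Let $\varphi\in L^2(Q)$ be centred and orthogonal to $\mathcal T$, and put $k=\Eo[\varphi|U,Z,\delta]$. Then $\varphi-k\in\A$ and $E[kg_0]=0$. In cases (a) and (c) of Theorem \ref{th:eff}, $k=0$. Under (T2), $k\in\A_*$.
\end{lemma}

\begin{proof}
\textbf{Step 1: additivity on the censored part.} By Lemma \ref{l:paths}, $\Eo[\varphi\Delta]=0$ for all $\Delta\in\mathcal D$. The choice $\Delta=\gamma-1$ gives $\Eo\varphi=0$. Varying $r_1$, $r_2$ and $r_3$ then gives
\begin{equation}\label{three}
\Eo[\varphi|X]=\Eo[\varphi|U,Y]=\Eo[\varphi|C]=0.
\end{equation}
Write $\varphi=\varphi_0(X,C)$ on $\{\delta=0\}$. Fix $y_0$ with $\bF(y_0)>0$. Let $r$ be a bounded function supported on $(-\infty,y_0]$ with $\int r\,dG=0$. For every bounded $a(X,Y)$,
\[
\Delta=\1\{Y>y_0\}\{a(X,Y)-E[a(X,Y)|Y]\}r(C)\in\mathcal D.
\]
It follows that $\int\varphi_0(X,c)r(c)dG(c)$ is a.s.\ equal to a function of $Y$ on $\{Y>y_0\}$. By Assumption \ref{a:int}, the law of $(X,Y)$ is equivalent to $P_X\otimes F$. Hence this integral is a.s.\ constant. Let $r$ run through a countable dense set and let $y_0$ increase to the upper endpoint of $F$. We find that $\varphi_0(x,c)$ is a.e.\ a function of $x$ plus a function of $c$.

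\medskip\noindent\textbf{Step 2: decomposition.} Under $\Po$, $X$ is independent of $(Y,C)$ given $U$. So $k$ is obtained by integrating $\varphi$ over the law of $X$ given $U$, and $\Eo[\varphi-k|U,Y,C]=0$. By Step 1, $\varphi-k$ depends only on $X$ when $\delta=0$, so it is a function of $(X,W)$. By (\ref{three}), $\Eo[k|X]=\Eo[\varphi|U]=0$. Since $(X,W)$ has the same law under $P$ and $\Po$, we get $\varphi-k\in\A$.

Write $k=\delta k_1(U,Z)+(1-\delta)k_0(U,Z)$. Step 1 and (\ref{three}) show that, for some functions $\alpha$ and $\omega$,
\begin{equation}\label{kprop}
k_0(u,c)=\alpha(u)+\omega(c),\qquad\Eo[k|X,Y]=0,\qquad\Eo[k|C]=0.
\end{equation}
The second property and (\ref{g0}) give $E[kg_0]=0$. Written out, that property is
\begin{equation}\label{k1}
\bG(y)k_1(u,y)=-\int_{c<y}k_0(u,c)\,dG(c).
\end{equation}

\noindent\textbf{Step 3: cases (a) and (c).} We first show that $k_0$ does not depend on $u$. In case (a), $\varphi$ is orthogonal to $\lambda_\chi-\lambda_0$, so $\Eo[(1-\delta)k\,\chi(U,Z)/\bF(Z)]=0$. Under $\Po$, the law of $U$ given $\delta=0$ and $Z=c$ is its law given $Y>c$. Therefore
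\[
\Eo\big[(1-\delta)\{k-\Eo[k|Z,\delta]\}\chi_0(U,Z)/\bF(Z)\big]=0
\]
for all bounded continuous $\chi_0$, and the claim follows.

In case (c) we may assume that $\bG(Y)>0$ a.s., since otherwise (T1) holds. By (\ref{k1}), for almost all $(u,\tilde u)$,
\[
\{\alpha(u)-\alpha(\tilde u)\}^2\int\min\{f(y|u),f(y|\tilde u)\}\frac{\{1-\bG(y)\}^2}{\bG(y)}dy\leq2\Eo[k^2|U=u]+2\Eo[k^2|U=\tilde u].
\]
The right side is finite and the integral is infinite, so $\alpha$ is constant.

In both cases (\ref{k1}) shows that $k_1$ does not depend on $u$ either. The last property in (\ref{kprop}) becomes $\bF(c)k_0(c)=-\int_{y<c}k_1\,dF$. Let $v(z)=\int_{y<z}|k_1|dF+\int_{c<z}|k_0|dG$, and fix $z_0$ with $\bH(z_0)>0$. Then $v(z_0)<\infty$, and the two equations give $v(z)\leq\bH(z_0)^{-1}\int_{(-\infty,z)}v\,d(F+G)$ for $z\leq z_0$. By Gronwall's lemma, $v(z_0)=0$. Substituting this back into the two equations gives $k=0$ a.s.

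\medskip\noindent\textbf{Step 4: case (T2).} Define
\[
\phi(u,z)=k_0(u,z)+\frac1{\bG(z)}\int_{-\infty}^zk_0(u,c)\,dG(c).
\]
By (\ref{kprop}), $\phi(u,z)$ is $\alpha(u)/\bG(z)$ plus a function of $z$. Integration by parts gives $\int_{-\infty}^z\phi\,d\Lambda_C=\bG(z)^{-1}\int_{-\infty}^zk_0\,dG$. With (\ref{k1}), this shows that $k=\int\phi(U,z)dM^C(z)$. The martingale isometry under $\Po$, given $(X,Y)$, yields
\[
\Eo[k^2]=\int E[\phi(U,z)^2\1\{Y>z\}]\,dG(z).
\]
Put $\bar\phi(z)=E[\phi(U,z)\1\{Y>z\}]$, which lies in $L^2(G)$. The condition $\Eo[k|C]=0$ reads $\bar\phi(c)=\int_{-\infty}^c\bar\phi\,d\Lambda_C$. By Gronwall's lemma, $\bar\phi=0$ $G$-a.e. Thus $\phi(U,z)=\{\alpha(U)-E[\alpha(U)|Y>z]\}/\bG(z)$.

Let $a(X)$ be $\alpha(U)$ truncated to $[-j,j]$. By (\ref{ka}) and the isometry,
\[
\Eo[(k+k_a)^2]=\int\mathrm{Var}\big(\alpha(U)-a(X)\,\big|\,Y>z\big)\frac{\bF(z)}{\bG(z)^2}\,dG(z).
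\]
The difference $\alpha(U)-a(X)$ is a $1$-Lipschitz function of $\alpha(U)$. So the integrand is dominated by the one with $a=0$, whose integral is $\Eo[k^2]$. It tends to zero as $j\to\infty$. Hence $k\in\A_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eff}]
By Theorem \ref{th:norm}, Lemma \ref{l:reg} and Le Cam's third lemma, $\hat\beta$ is regular, and so is $\hat\beta_*$ under (T2).

We use Theorems 25.20 and 25.21 of van der Vaart (1998) in the following form. Suppose that the scores of a family of regular paths form a convex cone. Suppose that a vector $\psi$ has coordinates in the closed span of this cone and satisfies $E[\psi g]=\xi$ along each of the paths. Then the two lower bounds of Section 3.3 hold with $\Sigma=E[\psi\psi']$. By Lemma \ref{l:reg}, it remains to show that the coordinates of $S$ in part (i), and those of $S_*$ in part (ii), belong to $\mathcal T$.

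Let $\varphi$ be centred and orthogonal to $\mathcal T$, and let $k$ be as in Lemma \ref{l:orth}. By Lemma \ref{l:paths} and (\ref{g0}), the coordinates of $g_0$ lie in $\mathcal T$. Since $\varphi-k\in\A$ and $S=\Pi g_0$,
\[
E[\varphi S]=E[(\varphi-k)g_0]+E[kS]=E[kS].
\]
In cases (a) and (c), this vanishes because $k=0$. In case (b), $X$ is independent of $(Y,C)$ given $U$ under $P$. Then $E[S|U,Z,\delta]=0$, and again $E[kS]=0$. This proves (i).

Under (T2), Lemma \ref{l:orth} gives $\varphi\in\A_*$. Hence $E[\varphi S_*]=E[\varphi g_0]=0$, which proves (ii). The statement on $\hat\beta_{\rm ad}$ follows from Theorem \ref{th:norm}(iii) and contiguity.
\end{proof}

\end{document}
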